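# Boosting with Many Classes under Unknown Score Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Branching program boosters, such as the adaptive martingale booster of Long and Servedio, route an example without consulting its label. This makes them suitable for learning linear classifiers whose scores are perturbed by noise from an unknown law. With $k$ classes, however, the natural branching program has width exponential in $k$. We study when this cost can be avoided.

Let $d$ be the number of unknown weights. For exchangeable noise, we give a booster that learns the class probabilities to squared error $\epsilon$ in time $(dk/\epsilon)^{O(d)}$. It works under every distribution and needs no margin or smoothness. In the other direction, suppose the noise is i.i.d., the weights and noise density are polynomially bounded in $1/\epsilon$, and $\epsilon$ is polynomially small in $dk$. We show that the statistical query complexity is then $(1/\epsilon)^{\Theta(\min\{d,k\})}$, and that a polynomial-time learner would learn noisy parities. Finally, statistical query algorithms need cost $2^{\Omega(k)}$ just to predict the noise-free class with error $1/\mathrm{poly}(k)$. This holds even with an inverse-polynomial margin, and with every label correct with probability $0.99$.

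## 1 Introduction

A branching program booster [MM02, KS05, LS05] trains each weak hypothesis on the examples that reach one node of the program. The adaptive martingale booster of Long and Servedio [LS08] allows confidence-rated hypotheses, and keeps the program small by rounding the location of each example to a grid on the line. The route of an example is independent of the noise in its label, so every node sees the same noise process as the root. This paper asks how much of the resulting noise tolerance survives when there are many classes.

**Unknown noise.** We use the additive random utility model of Thurstone and McFadden [Thu27, McF74]. Each of $k$ classes has a score that is linear in an unknown vector of $d$ weights. A random perturbation is added to each score, and the label is the class with the largest total. Independent Gumbel perturbations give multinomial logistic regression, and Gaussian ones give the probit model. Rare, very large perturbations give random classification noise. As in the semiparametric literature that began with Manski [Man75], we treat the law of the perturbations as unknown.

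For $k=2$ this is a monotone single-index model. Under norm and Lipschitz bounds, Kalai [Kal04] learned such models in polynomial time by boosting with branching programs. The Isotron [KS09] gives a second algorithm.

**Many classes.** With $k$ classes, the location of an example becomes a point in the probability simplex, and a grid on the simplex has size exponential in $k$. Convex optimization avoids this cost when the noise law is known, or when the inverse link lies in the span of a small known basis [AKK+14]. Other algorithms for random utility models treat comparisons among two, or a constant number of, alternatives [GJV24, CGK+23].

On the negative side, [DMRT25] gives superpolynomial statistical query (SQ) lower bounds for three classes under a known confusion matrix. That is a different noise model: under the boundedness conditions used here, additive noise with three classes is easy. To our knowledge, it was not known whether an unknown i.i.d. noise law can be handled in time polynomial in all parameters.

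**Our contributions: the cost of many classes.** We prove three main results.

1. If the noise is exchangeable, the class probabilities can be learned from $\mathrm{poly}(dk/\epsilon)$ examples in time $(dk/\epsilon)^{O(d)}$ (Theorem 6). For a fixed number of weights, this is polynomial in both the number of classes and the accuracy. Nothing is assumed about the distribution, the margin or the smoothness of the noise, and the guarantee is agnostic.

2. For i.i.d. noise, $(1/\epsilon)$-regular models (Definition 1) and polynomially small $\epsilon$, the SQ complexity is $(1/\epsilon)^{\Theta(\min\{d,k\})}$ (Theorem 7 and Corollary 8). So when $d\ge k$, the exponentially wide branching program is optimal among SQ algorithms, up to the constant in the exponent. If noisy parity is hard, no algorithm of any kind runs in polynomial time.

3. The difficulty persists for classification. Under i.i.d. score noise that changes any given label with probability at most $0.01$, SQ algorithms need cost $2^{\Omega(k)}$ to learn a linear classifier with margin $1/\mathrm{poly}(k)$ to error $1/\mathrm{poly}(k)$ (Theorem 12).

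The hard instances have polynomial sample complexity, and they have an efficient weak learner at every node of every branching program. They become easy if either the weights or the noise law is revealed. Our lower bounds use multimodal noise and inverse-polynomial accuracy. They do not address log-concave noise or constant accuracy.

**Our approach.** For the upper bound, sort the classes by score. A class can win only if its perturbation exceeds those of all earlier classes. Under exchangeable noise, these positions are the records of a uniformly random permutation. There are logarithmically many of them, and their distribution does not depend on the noise law, so the learner can sample them itself. What remains is to search over orthants in logarithmic dimension, which we do with range trees. The facts about records and range trees are classical [Ren62, BKST78, Ben80, Mon80].

For the lower bounds, we show that one univariate noise law can simulate a network. Each edge moves probability from one class to another, by an arbitrary monotone function of their score difference. Monotonicity would normally expose the weights through correlations. But labels reveal only the net flow into each class, so a flow around a cycle is invisible. We put the revealing part of the signal into such a flow, and what remains is an arbitrary function of a hidden linear form.

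## 2 Preliminaries

An *instance* is a tuple $x=(x_1,\dots,x_k)$ of attribute vectors in $\mathbb R^d$, drawn from an arbitrary distribution $\mathcal D$. We write $\mathbf e_j$ for the $j$-th basis vector and $\|\cdot\|$ for the Euclidean norm. Throughout, $k\ge2$, $B\geq 1$ and $0<\epsilon<1$.

**Definition 1** *A* linear choice model *consists of a vector $w\in\mathbb R^d$ and a random vector $\xi\in\mathbb R^k$ independent of $x$. Class $j$ has score $z_j=w\cdot x_j$. The label $Y$ maximizes $z_j+\xi_j$, with ties broken uniformly at random. The model is* $B$-regular *if all attributes lie in $[-1,1]$, $\|w\|_1\le1$, and each difference $\xi_i-\xi_j$ with $i\ne j$ has a density bounded by $B$.*

An ordinary multiclass linear classifier, with a separate weight vector for each class, is the case in which $x_j$ holds a common feature vector in its $j$-th block. The noise is *exchangeable* if its law is invariant under permutations of the coordinates. This includes i.i.d. noise.

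Let $y=\mathbf e_Y$ and $f(x)=\mathbf E[y\mid x]$. To *learn to accuracy $\epsilon$* is to output, with probability at least $9/10$, a function $p$ with $\mathbf E\|p-f\|^2\le\epsilon$. Writing $\mathrm{err}(p)=\mathbf E\|y-p(x)\|^2$, this is the same as $\mathrm{err}(p)\le\mathrm{err}(f)+\epsilon$. Running times omit a factor polynomial in the bit length of the examples.

An *SQ algorithm* [Kea98] may draw unlabeled instances freely. It learns about labels only by requesting $\mathbf E[\Phi(x,Y)]$, for functions $|\Phi|\le1$, up to an adversarial additive error $\tau$. Its *cost* is the larger of $1/\tau$ and the number of queries.

**Martingale boosting with $k$ classes.** We first record what branching programs achieve. The argument is a routine vector version of [MM02, Kal04], with randomized routing in the spirit of [LS08]. Single attributes serve as confidence-rated weak hypotheses.

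**Lemma 2** *For a $B$-regular model and any distribution of instances, there are a class $j$ and an attribute $i$ with $|\mathrm{Cov}(y_j,x_{ji})|\ge \mathbf E\|f-\mathbf Ef\|^2/(k^3B)$.*

**Proof:** Let $u(z)$ be the vector of class probabilities at scores $z$. Use the same $\xi$ at $z$ and $z'$. The winners differ only if some pair of classes changes order, which has probability at most $\binom k2B\sqrt2\,\|z-z'\|$. Hence $u$ is $k^2B$-Lipschitz.

The map $u$ is the gradient of the convex function $\mathbf E[\max_j(z_j+\xi_j)-\max_j\xi_j]$. Co-coercivity of Lipschitz gradients [Nes04, Theorem 2.1.5] therefore gives
$$(u(z)-u(z'))\cdot(z-z')\ge\|u(z)-u(z')\|^2/(k^2B).$$
Averaging over two independent instances yields $\sum_{i,j}w_i\,\mathrm{Cov}(y_j,x_{ji})\ge\mathbf E\|f-\mathbf Ef\|^2/(k^2B)$. Now use $\|w\|_1\le1$. $\square$

**Theorem 3** *$B$-regular models can be learned to accuracy $\epsilon$ with time and SQ cost $\mathrm{poly}(d)\,(kB/\epsilon)^{O(k)}$.*

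**Proof:** Let $\gamma=\epsilon/(2k^3B)$. Divide the simplex into $M=(k/\gamma)^{O(k)}$ cells of diameter at most $\gamma/2$. Each level below the root has one node per cell. At a node $v$, choose the pair $(j,i)$ whose covariance, conditioned on reaching $v$, is largest in absolute value. An example at $v$ tosses a coin $\sigma\in\{-1,1\}$ with mean $x_{ji}$, and moves to the cell containing $\mathbf E[y\mid v,\sigma]$.

Let $v_t$ be the node reached at level $t$, and let $V_t=\mathbf E\|f(x)-\mathbf E[y\mid v_t]\|^2$. Routing does not depend on the label, so Lemma 2 applies at each node. By Cauchy–Schwarz, conditioning on $\sigma$ lowers the variance at a node by at least $\mathrm{Cov}(y_j,\sigma)^2=\mathrm{Cov}(y_j,x_{ji})^2$. Merging within cells raises the total by at most $\gamma^2/4$. By Jensen's inequality,
$$V_{t+1}\le V_t-\left(\frac{V_t}{k^3B}\right)^2+\frac{\gamma^2}{2},\tag{1}$$
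with $\gamma^2/4$ to spare.

The spare term covers estimation errors. For a large constant $C$, the nodes and node–coin pairs of probability below $\gamma^4/(CM)$ have total mass $O(\gamma^4/C)$. For the others, tolerance $\gamma^8/(C^2kM)$ determines all the conditional means and covariances to within $O(\gamma^4/C)$.

By (1), $V_t$ falls by at least $\gamma^2/2$ whenever $V_t\ge\epsilon/2$, and otherwise $V_{t+1}\le3\epsilon/4$. So $V_t\le3\epsilon/4$ after $\lceil2/\gamma^2\rceil$ levels. On input $x$, output the estimated mean label of the final node, averaged over the coins. By convexity, the squared distance to $f$ is at most $3\epsilon/4+O(\gamma^4/C)\le\epsilon$. $\square$

## 3 Boosting under exchangeable noise

In this section we describe a booster that has no grid on the simplex. Given a weight vector and an instance, let $\sigma_1,\dots,\sigma_k$ list the classes in decreasing order of score, with ties broken by index.

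**Definition 4** *A* rule *is specified by a vector $w\in\mathbb R^d$, a position $a\in[k]$, and intervals $I_b\subseteq\mathbb R$ for $b\ne a$. It is the function*
$$h(x)=\mathbf e_{\sigma_a}\cdot\mathbf 1[\,z_{\sigma_a}-z_{\sigma_b}\in I_b\text{ for all }b\ne a\,].$$

Rules are our weak hypotheses. We select a short list of them using the following form of the range tree [Ben80, Mon80]. A *box* is a product of intervals. An *orthant* is a product of upward rays, each open or closed.

**Lemma 5** *Let $S$ be a multiset of fewer than $2^\ell$ points in $\mathbb R^m$. In time $2^{O(m+\ell)}$ one can list at most $3^{m+\ell}$ boxes with the following property. For every orthant $O$, the set $S\cap O$ is a disjoint union of at most $\binom{m+\ell}{m}$ sets $S\cap I$ with $I$ in the list.*

**Proof:** We recurse, maintaining a current box. If it contains no points, output nothing. If no coordinates remain, output the box. Otherwise let $\theta$ be a median of the last remaining coordinate over the points in the box. Make three recursive calls: on the part where this coordinate is below $\theta$, on the part where it is above $\theta$, and on the part where it is at least $\theta$. In the third call, discard the coordinate.

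The first two calls reduce $\ell$ by one, and the third reduces $m$ by one. This gives the bounds on time and list size.

If the ray of $O$ in this coordinate omits $\theta$, the second call suffices to decompose $S\cap O$. If it contains $\theta$, the first and third calls suffice. The number of pieces thus satisfies $N(m,\ell)\le N(m,\ell-1)+N(m-1,\ell)$, with $N\le1$ when $m=0$ or $\ell=0$. $\square$

A position $a$ is a *record* of a permutation $\pi$ of $[k]$ if $\pi(a)>\pi(b)$ for all $b<a$. We write $\mathrm{Rec}(\pi)$ for the set of records. For a sufficiently large absolute constant $C$, set
$$T=\lceil(150/\epsilon)^2\rceil,\qquad m=\lceil\log_2(100Tk)\rceil,\qquad n=\lceil(dk/\epsilon)^C\rceil,\qquad A=m\,12^m(2n)^{0.13}.$$

**Sampling.** Draw $T$ uniformly random permutations $\pi_1,\dots,\pi_T$, and give up if one of them has more than $m$ records. Draw $n$ labeled examples.

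**Candidate weights.** Consider the linear forms $w\mapsto w\cdot((x_i-x_j)-(x'_{i'}-x'_{j'}))$, over all sampled instances $x,x'$ and all indices $i,j,i',j'$. These forms have $(nk)^{O(d)}$ sign patterns, where zero counts as a sign. List one vector $\hat w$ for each pattern. This can be done by adding the forms one at a time and testing patterns by linear programming.

**Weak hypotheses.** Fix a candidate $\hat w$. For each $t\le T$ and each $a\in\mathrm{Rec}(\pi_t)$, apply Lemma 5 to the $n$ sample values of the vector
$$(z_{\sigma_a}-z_{\sigma_b})_{b\in\mathrm{Rec}(\pi_t)\setminus\{a\}}.\tag{2}$$
Each box in the resulting list defines a rule, with $I_b=\mathbb R$ for the non-records.

**Boosting.** For each candidate, minimize the empirical squared error to within $\epsilon/5$ over combinations $\sum_h\alpha_hh$ of its rules, subject to $\alpha_h\ge0$ and $\sum_h\alpha_h\le A$. The Frank–Wolfe method does this in $O(A^2/\epsilon)$ rounds [Jag13]. Each round searches the list for the rule best correlated with the current residual. Output the combination with the smallest empirical error over all candidates.

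## 4 Proof of correctness for boosting under exchangeable noise

**Theorem 6** *Let $\mathcal F$ be the set of functions $f$ arising from linear choice models with exchangeable noise. For every joint distribution of instances and labels, with probability at least $9/10$ the algorithm of Section 3 outputs a function $p$ with*
$$\mathrm{err}(p)\le\inf_{f\in\mathcal F}\mathrm{err}(f)+\epsilon.$$
*It uses $\mathrm{poly}(dk/\epsilon)$ examples and time $(dk/\epsilon)^{O(d)}$. It can also be run as an SQ algorithm of cost $(dk/\epsilon)^{O(d)}$.*

**Proof:** Fix $f\in\mathcal F$ within $\epsilon/5$ of the infimum, with weights $w$ and noise $\xi$.

*Reduction to records.* Break ties by attaching an independent uniform number to each $\xi_j$ and comparing lexicographically. The augmented perturbations are exchangeable and almost surely distinct. Let $\zeta_1<\dots<\zeta_k$ be their order statistics. For every $x$, the perturbations of classes $\sigma_1,\dots,\sigma_k$ are distributed as $\zeta_{\pi(1)},\dots,\zeta_{\pi(k)}$, where $\pi$ is uniform and independent of $\zeta$.

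If $a$ is not a record of $\pi$, some earlier position has a score at least as large and a larger perturbation, so $a$ loses. A record therefore wins exactly when it beats the other records. For fixed $\pi$ and $\zeta$, this says that the vector (2) lies in an orthant $O_{\pi,\zeta,a}$ that does not depend on $x$. Thus $f=\mathbf E_\pi f_\pi$, where
$$f_\pi(x)=\mathbf E_\zeta\sum_{a\in\mathrm{Rec}(\pi)}\mathbf e_{\sigma_a}\cdot\mathbf 1\!\left[(z_{\sigma_a}-z_{\sigma_b})_{b\in\mathrm{Rec}(\pi)\setminus\{a\}}\in O_{\pi,\zeta,a}\right].\tag{3}$$

The events "$a$ is a record" are independent and have probabilities $1/a$ [Ren62]. So $\mathbf E\,2^{|\mathrm{Rec}(\pi)|}=\prod_{a\le k}(1+1/a)=k+1$. The algorithm therefore gives up with probability at most $T(k+1)/2^{m+1}\le0.01$.

Let $\tilde f=\frac1T\sum_tf_{\pi_t}$. Each $f_\pi$ takes values in the simplex, so the expected value of $\mathbf E_x\|\tilde f-f\|^2$ is at most $1/T$. With probability $0.99$ this quantity is at most $100/T$, and then $\mathrm{err}(\tilde f)\le\mathrm{err}(f)+30/\sqrt T$.

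The function $\tilde f$ is independent of the sample. By Hoeffding's inequality, except with a further probability $0.01$, its empirical error satisfies
$$\widehat{\mathrm{err}}(\tilde f)\le\mathrm{err}(f)+2\epsilon/5.\tag{4}$$

*Representation on the sample.* Let $\hat w$ be the candidate with the same sign pattern as $w$. On the sample, the two vectors sort the classes in the same way. They also induce the same weak order on all score differences. Hence any subset of the sample cut out by an orthant under $w$ is cut out by an orthant under $\hat w$.

Apply Lemma 5 to each term of (3), with $2^{\ell-1}\le n<2^\ell$. The binomial theorem gives $\binom{m+\ell}m11^\ell\le12^{m+\ell}$, so
$$\binom{m+\ell}m\le12^m(12/11)^\ell\le12^m(2n)^{0.13}.$$
Sum over the at most $m$ records, and average over $\zeta$ and $t$. This shows that $\tilde f$ agrees on the sample with a nonnegative combination of the rules of $\hat w$, of total weight at most $A$. The output therefore satisfies
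$$\widehat{\mathrm{err}}(p)\le\widehat{\mathrm{err}}(\tilde f)+\epsilon/5.\tag{5}$$

*Generalization.* A rule has $O(d+k)$ real parameters and $2^{O(k)}$ discrete choices, namely $a$ and the types of its intervals. Given the discrete choices, its values on $n$ points are determined by the signs of $O(nk^3)$ linear forms in the parameters. So rules have $(nk)^{O(d+k)}$ behaviors on $n$ points.

The same bound holds for the $\{0,1\}$-valued functions $y\cdot h(x)$ and $h(x)\cdot h'(x)$. By the Vapnik–Chervonenkis inequality [VC71], with probability $0.99$ all their empirical means are within
$$\Delta=O\left(\sqrt{(d+k)\log(nk)/n}\right)$$
of their expectations. For $p=\sum_h\alpha_hh$ we have
$$\|y-p\|^2=1-2\sum_h\alpha_h\,y\cdot h+\sum_{h,h'}\alpha_h\alpha_{h'}\,h\cdot h'.\tag{6}$$
Hence $|\mathrm{err}(p)-\widehat{\mathrm{err}}(p)|\le(2A+A^2)\Delta$. Since $A^2=\mathrm{poly}(k/\epsilon)\,n^{0.26}$, this is at most $\epsilon/10$ when $C$ is large. Together with (4) and (5), this proves the error bound with $\epsilon/10$ to spare.

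*Resources.* There are $(nk)^{O(d)}$ candidates, and each has at most $Tm3^{m+\ell}=\mathrm{poly}(dk/\epsilon)$ rules. By (6), the labels are used only through the averages of $y\cdot h$. Replacing these by statistical queries of tolerance $\Delta$ changes the objective by at most $4A\Delta\le\epsilon/20$, which the spare term absorbs. $\square$

**Remark.** Projecting $p$ onto the simplex can only lower its error. The case $d=1$ is that of recalibrating given scores. There the algorithm competes, in fully polynomial time, with every link generated by exchangeable noise, including softmax at every temperature.

## 5 A matching lower bound

**Theorem 7** *There are absolute constants $c,C>0$ for which the following hold.*

*(a) Let $d,k\ge2$ and $\epsilon\le k^{-C}$. Every SQ algorithm that learns $(1/\epsilon)$-regular models with i.i.d. noise to accuracy $\epsilon$ has cost at least $(1/\epsilon)^{c\min\{d,k\}}$, even if it knows $\mathcal D$.*

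*(b) Suppose that $B$-regular models with i.i.d. noise can be learned in time $\mathrm{poly}(d,k,B,1/\epsilon)$, with efficiently evaluable hypotheses. Then parities can be learned in polynomial time under the uniform distribution with noise rate $1/4$.*

See [BKW03] for the noisy parity problem. Theorems 3, 6 and 7(a) together give the following.

**Corollary 8** *For $d,k\ge2$ and $\epsilon\le(dk)^{-C}$, the least SQ cost of learning $(1/\epsilon)$-regular models with i.i.d. noise to accuracy $\epsilon$ is $(1/\epsilon)^{\Theta(\min\{d,k\})}$. The same holds for exchangeable noise.*

### 5.1 Simulating a network with one noise law

Number the classes $0,\dots,k-1$, and set
$$\mu=\frac1{500k^2},\qquad\kappa=\frac{\mu^2}2,\qquad\ell_v=v+2kv^2,\qquad L=2k^3.$$
A nonzero difference $\ell_v-\ell_{v'}$ determines the pair $(v,v')$. Indeed, its residue modulo $2k$ gives $v-v'$, and its value then gives $v+v'$. We write $e^+$ and $e^-$ for the head and tail of a directed edge $e$.

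**Lemma 9** *Fix a loopless directed multigraph on the classes with at most $k$ edges. There is a vector $\bar f$ with the following property. Let $R$ be a positive integer, let $0<\nu\le1/8$, and for each edge let $\psi_e:\{-2R,\dots,2R\}\to[0,1]$ be nondecreasing. Then there is a law $F$, with density at most $1/\nu$, such that i.i.d. noise from $F$ gives*
$$\mathbf E[y]=\bar f+\kappa\sum_e\psi_e(s_{e^+}-s_{e^-})\,(\mathbf e_{e^+}-\mathbf e_{e^-})\tag{7}$$
*whenever the scores are $z_v=10R\ell_v+s_v$ for integers $|s_v|\le R$.*

**Proof:** Number the edges $e=1,2,\dots$. The law $F$ is a mixture of the following components.

- The *head component* of $e$ is the value $10R(3eL-\ell_{e^+})$. Its weight $\mu_e$ is any fixed number in $[\mu,4\mu]$. We take $\mu_e=\mu$ unless stated otherwise.
- The *tail component* of $e$ has weight $\mu$. It is $10R(3eL-\ell_{e^-})+\theta_e$, where $\theta_e\in\mathbb Z+\frac12$ is random and $|\theta_e|\le2R+\frac12$.
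- The *base component* is the value $0$, and has the remaining weight.

To each draw we add an independent jitter, uniform on $[0,\nu]$, which gives the density bound. With probability at least $1-5\mu k^2=0.99$, all classes draw the base component.

Define the *height* of class $v$ to be $\ell_v+3eL-\ell_{e^+}$, or $\ell_v+3eL-\ell_{e^-}$, or $\ell_v$, according to the component it draws. Its perturbed score is within $4R$ of $10R$ times its height. The winner therefore has maximum height.

Since $0\le\ell_v<L$, heights that come from different edges, or from an edge and the base, are different. Two classes that draw the same component also have different heights. Finally, suppose that $v$ and $v'$ draw the head and tail components of $e$ and have equal heights. Then $\ell_v-\ell_{v'}=\ell_{e^+}-\ell_{e^-}$, so $v=e^+$ and $v'=e^-$.

Thus either one class is highest, or the two ends of one edge $e$ share the maximum height through the components of $e$. Call the latter event the *duel on $e$*. Its probability $\kappa_e$ depends only on the graph and the mixture weights. The duel occurs if $e^+$ and $e^-$ draw the appropriate components and all other classes draw the base, so $\kappa_e\ge0.99\mu^2\ge\kappa$.

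The head wins the duel exactly when $\theta_e<s_{e^+}-s_{e^-}$. Choose the law of $\theta_e$ so that $\mathbf{Pr}[\theta_e<j]=(\kappa/\kappa_e)\psi_e(j)$ for all integers $|j|\le2R$. Then (7) holds, where $\bar f$ is the law the winner would have if every duel were awarded to its tail. $\square$

### 5.2 Hiding a linear form in a cycle

Let $1\le r<k$, let $q,Q\ge2$ be integers, and put $T=rqQ$. The instance will be a fixed function of a vector $b\in\{0,\dots,q-1\}^r$.

**Lemma 10** *There is a function $f_0(b)$ with the following property. For every $a\in\{1,\dots,Q\}^r$ and every $g:\{0,\dots,T\}\to[0,1]$, some $\mathrm{poly}(kqQ)$-regular model with $r+1$ weights and i.i.d. noise has*
$$f=f_0(b)+\delta\,g(a\cdot b)\,(\mathbf e_0-\mathbf e_r),\qquad\text{where }\delta=\frac\kappa{qT}.\tag{8}$$

**Proof:** Apply Lemma 9 to the cycle $0\to1\to\dots\to r\to0$, leaving any other classes isolated with $s_v=0$. Put $t=a\cdot b$, $M=T+r$ and $R=2T^2$. For $0\le v\le r$ define
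$$s_v=M\sum_{i\le v}a_ib_i-vt.$$
Then $0\le t\le T$ and $|s_v|\le R$. Also $s_i-s_{i-1}=Ma_ib_i-t$ and $s_0-s_r=-Tt$.

For the edge $i-1\to i$, consider the $qT$ distinct integers $Ma_ij-l$ with $0\le j<q$ and $0\le l<T$. Let $\psi_i(n)$ be the fraction of them that are at most $n$. At $n=Ma_ib_i-t$ we count all those with $j<b_i$, none with $j>b_i$, and $T-t$ of those with $j=b_i$. Hence
$$\psi_i(s_i-s_{i-1})=\frac{b_i}q+\frac{T-t}{qT}.\tag{9}$$

For the edge $r\to0$, set
$$\psi_0(-Tt)=\frac{T-t+g(t)}{qT}\qquad(0\le t\le T).$$
These values lie in $[0,1]$. They do not increase with $t$, because $g$ changes by at most one at each step. So $\psi_0$ extends to a nondecreasing step function.

Every edge of the cycle carries the term $(T-t)/(qT)$, and this term cancels in (7). What remains is (8), with $f_0(b)=\bar f+\kappa\sum_i(b_i/q)(\mathbf e_i-\mathbf e_{i-1})$.

Each score is linear in $w=(1,a)$. Its coefficients depend only on $b$ and the class, and are bounded by $\mathrm{poly}(kqQ)$. We take these coefficients as the attributes, and take $\nu=1/8$. Rescaling the attributes, the weights and the noise gives the stated regularity. $\square$

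### 5.3 Completing the lower bound

The next lemma is a standard correlation argument in the style of [BFJ+94]. Inner products are taken in $L^2(\mathcal D)$.

**Lemma 11** *Fix $\mathcal D$, and let $a,a'$ be independent copies of a random secret. Suppose that $f_a=f_*+\beta h_a(x)(\mathbf e_i-\mathbf e_j)$, where $f_*$, $i$, $j$ and $|\beta|\le1$ do not depend on $a$. Suppose also that $\mathbf E|\langle h_a,h_{a'}\rangle|\le\lambda$.*

*(i) For every function $|G|\le1$, we have $\mathbf E|\langle G,h_a\rangle|\le\sqrt\lambda$.*

*(ii) If each fixed hypothesis is a successful output with probability at most $1/2$ over $a$, then every SQ learner for this family has cost at least $\lambda^{-1/4}/3$.*

**Proof:** Let $\sigma_a$ be the sign of $\langle G,h_a\rangle$. The expectation in (i) equals $\langle G,\mathbf E_a\sigma_ah_a\rangle$, and $\mathbf E_a\sigma_ah_a$ has squared norm at most $\lambda$. This proves (i).

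For (ii), let the cost be $N<\lambda^{-1/4}/3$. Answer each query $\Phi$ with $\mathbf E_x\sum_v(f_*)_v(x)\Phi(x,v)$. This run, including its output, is independent of $a$. By (i) and Markov's inequality, a given answer violates the tolerance with probability at most $2N\sqrt\lambda$. So all answers are legal except with probability $2N^2\sqrt\lambda<2/9$. Against an oracle that gives these answers whenever they are legal, the learner succeeds with probability at most $1/2+2/9<9/10$. $\square$

**Proof of Theorem 7:** (a) In Lemma 10 take $r=\min\{d,k\}-1$, $Q=q$ and $g(t)=(1+\cos(2\pi t/q))/2$. Pad the attributes with zeros, and let $a$ and $b$ be uniform.

The functions $h_a=\cos(2\pi a\cdot b/q)$ have squared norm at least $1/2$. They are orthogonal unless $a\equiv\pm a'\pmod q$. So Lemma 11 applies with $\beta=\delta/2$ and $\lambda=2q^{-r}$.

If $a\not\equiv\pm a'$, then $\mathbf E\|f_a-f_{a'}\|^2\ge\delta^2/2$. When $\epsilon<\delta^2/8$, a fixed hypothesis therefore succeeds for at most two secrets. If also $q\ge4$, the cost is at least $(q^r/2)^{1/4}/3$.

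There is an absolute constant $C_0$ such that, for $q\ge k$, the models are $q^{C_0}$-regular and $\delta^2/8>q^{-C_0}$. Taking $q=\lfloor\epsilon^{-1/C_0}\rfloor$, with $C$ large and $c$ small, proves (a).

(b) Take $q=Q=2$ and $d=k=r+1$. Every parity on $r$ bits equals $(-1)^{a\cdot b}$ for some $a\in\{1,2\}^r$. Given a noisy parity example $(b,\chi)$ with $\chi\in\{-1,1\}$, draw a label from the model of Lemma 10 with secret $(1,\dots,1)$ and constant function $g\equiv(1+\chi)/2$. All probabilities in that model can be computed in polynomial time, because the heights are independent and take polynomially many values.

By (8), the resulting examples follow the model with secret $a$ and $g(t)=\frac12+\frac14(-1)^t$. Run the learner with $\epsilon=\delta^2/1000$, and let $f_*$ be the right side of (8) for $g\equiv\frac12$. The sign of $(p-f_*)\cdot(\mathbf e_0-\mathbf e_r)$ can differ from the parity only where $\|p-f\|^2\ge\delta^2/8$. This happens on less than one percent of the cube. Comparing these signs at random pairs of points that differ only in coordinate $i$ reveals $a_i$. $\square$

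## 6 Extensions

### 6.1 Predicting the noise-free class

A classifier need not estimate probabilities. Under i.i.d. noise the best classifier is the linear rule $c(x)=\arg\max_jz_j$, so one might hope to find it without learning the noise. The next theorem rules this out for SQ algorithms.

The idea of concealing a thin region by varying the noise rate around it comes from lower bounds for Massart noise [CKMY20, DK22]. There an adversary chooses the rate at each point. Here the variation must be produced by i.i.d. noise that is independent of the instance.

**Theorem 12** *For all sufficiently large $k$, there are a distribution on $O(k^2)$ Boolean features and a family of $\mathrm{poly}(k)$-regular $k$-class linear models with i.i.d. noise, with the following properties.*

1. *At every instance, the score of $c(x)$ exceeds all other scores by $1/\mathrm{poly}(k)$, and $\mathbf{Pr}[Y=c(x)\mid x]\ge0.99$.*
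2. *For some $\epsilon=1/\mathrm{poly}(k)$, every SQ algorithm that finds, with probability $9/10$, a classifier $H$ with $\mathbf{Pr}[H(x)\ne c(x)]\le\epsilon$ has cost $2^{\Omega(k)}$.*

**Proof:** Let $r=k-3$, $q=2$, $Q=500r/\mu^3$ and $T=2rQ$. Let $b$ be uniform on $\{0,1\}^r$, and write $t=a\cdot b$.

For each $a\in\{1,\dots,Q\}^r$, some value of $t$ has probability at least $1/(T+1)$. Hence one value $t_0$ has this property for a set $\mathcal A$ containing at least a $1/(T+1)$ fraction of all vectors $a$. The secret is uniform on $\mathcal A$.

For integers $n$, define the real numbers
$$K(n)=\int_{|\omega|\le1/Q}e^{2\pi\mathrm i\omega n}\,d\omega,\qquad g(n)=\mathbf 1[n=0]-K(n)=\int_{1/Q<|\omega|\le1/2}e^{2\pi\mathrm i\omega n}\,d\omega.$$
Then $|K|\le2/Q$, $|K(n+1)-K(n)|\le7/Q^2$ and $|g|\le1$.

*The network.* Keep the path $0\to\dots\to r$ from Lemma 10, with the same $s_v$ and $\psi_i$. Replace the closing edge by a new vertex $*=r+1$, with $s_*=Tt/2$, and three edges into it. Two of these come from $0$ and have head weights $\mu$ and $4\mu$. The third comes from $r$ and has head weight $2\mu$. We index these three edges by $j=1,4,2$ respectively.

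The vertex $*$ holds two classes, $*_0$ and $*_1$, which draw their noise independently. Their scores are
$$z_{*_0}=10R\ell_*+s_*,\qquad z_{*_1}=z_{*_0}+\frac{1-2(t-t_0)^2}{8T^2}.$$
Take $\nu=1/(9T^2)$. The gap between these two scores is larger than $\nu$ and at most $1/4$. Since $\ell_*$ is the largest level in use, $c(x)=*_1$ when $t=t_0$, and $c(x)=*_0$ otherwise.

The label equals $c(x)$ whenever all classes draw the base component. All scores are linear in the monomials of degree at most two in $b$, with polynomially bounded coefficients. After rescaling, this gives regularity and property 1.

*The effect of having two classes at $*$.* The proof of Lemma 9 applies to the question of which *vertex* wins. Distinct vertices still share the maximum height only in a duel, and the score gap and jitter are too small to change the result of a duel. So (7) holds for the vertex probabilities.

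Let $m$ be the probability that $*$ wins and that its two classes draw the same value before jitter. In that event the class with the larger score wins. Otherwise, by symmetry, the two classes win equally often. Hence
$$f_{*_0}-f_{*_1}=m\,(1-2\cdot\mathbf 1[t=t_0]).\tag{10}$$

Given the duel on edge $j$, both classes at $*$ have drawn its head component with probability
$$\rho_j=\frac{(j\mu)^2}{(\beta_j+j\mu)^2-\beta_j^2}\in[0.5j\mu,\ 0.51j\mu].$$
Here $\beta_j\in[0.99,1-j\mu]$ is the total weight of the components below that head component. Writing $\psi^{(j)}$ for the value of the edge function on edge $j$, we obtain
$$m=m_0+\kappa\left(\rho_1\psi^{(1)}+\rho_2\psi^{(2)}+\rho_4\psi^{(4)}\right).\tag{11}$$

The term $m_0$ accounts for wins without a duel, so it does not depend on $b$. It depends on the edge functions only through the collision probabilities $\sum_\theta\mathbf{Pr}[\theta_e=\theta]^2$, and it is affine in these. For a path edge, $\theta_e$ has $qT$ atoms of mass $\kappa/(\kappa_eqT)$ and one atom with the remaining mass. Its collision probability therefore does not depend on $a$.

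*The three edge functions.* Choose $\phi$ with $\phi\rho_1+(1-\phi)\rho_4=\rho_2$. The bounds on $\rho_j$ give $\phi\in[1/4,3/4]$. For a parameter $\alpha\in[0,2]$, let $\alpha'=\alpha/(\kappa(\rho_4-\rho_1))$, so that $\alpha'\le4/\mu^3$. For $0\le t\le T$ set
$$\psi^{(1)}=\frac14+\frac{\phi t}{2T}-\alpha'K(t-t_0),\qquad\psi^{(4)}=\frac14+\frac{(1-\phi)t}{2T}+\alpha'K(t-t_0),\qquad\psi^{(2)}=\frac{T-t}{2T}.$$
These values lie in $[0,1]$, because $\alpha'|K|\le1/4$.

The first two increase with $t$. Their linear parts gain at least $1/(16rQ)$ per step, while the term in $K$ changes by at most $7\alpha'/Q^2\le28/(500rQ)$. The third decreases with $t$. The arguments of the three edge functions are $Tt/2$, $Tt/2$ and $-Tt/2$, so each extends to a nondecreasing step function.

By (7) and (9), all dependence on $t$ cancels at every vertex. Thus the vertex probabilities do not depend on $a$. By the choice of $\phi$, the terms linear in $t$ also cancel in (11). This leaves
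$$m=m_1(\alpha)+\alpha K(t-t_0),$$
where $m_1$ is continuous and depends on neither $a$ nor $b$.

The number $m_1(\alpha)+\alpha K(0)$ is a probability. By the intermediate value theorem, some $\alpha\in[0,2]$ satisfies $\alpha=2(m_1(\alpha)+\alpha K(0))$. For this $\alpha$, equation (10) becomes $f_{*_0}-f_{*_1}=m_1-\alpha g(t-t_0)$. The family now has the form required by Lemma 11, with $h_a=g(a\cdot b-t_0)$ and $|\beta|=\alpha/2$.

*Correlations.* The integral formula for $g$ gives
$$|\langle h_a,h_{a'}\rangle|\le\iint\prod_{i=1}^r\left|\cos\pi(\omega a_i-\omega'a_i')\right|\,d\omega\,d\omega',$$
where $1/Q<|\omega|,|\omega'|\le1/2$. For $a_i$ uniform on $\{1,\dots,Q\}$, summing a geometric series gives $|\mathbf Ee^{2\pi\mathrm i\omega a_i}|\le1/(2Q|\omega|)\le1/2$. So each factor has mean square at most $3/4$.

For unrestricted uniform $a$ and $a'$, the expected absolute correlation is therefore at most $(3/4)^{r/2}$. After conditioning both on $\mathcal A$, we may take $\lambda=(T+1)^2(3/4)^{r/2}=2^{-\Omega(k)}$.

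Finally, let $\epsilon=1/(4(T+1))$. Fix a classifier $H$, and let $G=\mathbf 1[H=*_1]$. If $H$ has error at most $\epsilon$ for the secret $a$, then
$$\langle G,h_a\rangle\ge\frac{g(0)}{T+1}-\epsilon\ge\epsilon.$$
By Lemma 11(i), this has probability at most $\sqrt\lambda/\epsilon\le1/2$ over $a$. Lemma 11(ii) now gives property 2. $\square$

On the same instances, Theorem 3 reaches any inverse-polynomial classification error in time $k^{O(k)}$. Indeed, predicting $\arg\max_jp_j$ is wrong only where $\|p-f\|^2\ge0.98^2/2$.

### 6.2 Noise that is not exchangeable

The exchangeability assumption in Theorem 6 cannot be dropped for SQ algorithms, even when the scores are known. We use an encoding of hidden bits borrowed from [DV21].

**Theorem 13** *Let $r\ge4$, $k=r2^r+2$ and $\epsilon=4^{-r}/8$. With arbitrary noise and $d=1$, learning to accuracy $\epsilon$ has SQ cost at least $2^{r^2/8}/3$. This is superpolynomial in $k/\epsilon$.*

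**Proof:** Let $n=2^r$. The classes are the pairs $(l,i)\in[r]\times[n]$, together with two classes $+$ and $-$. An instance is a uniform tuple $(i_1,\dots,i_r)$. The classes $(l,i_l)$ and $\pm$ have score $0$, and all others have score $-2$. The secret is a uniform $a\in\{-1,1\}^{r\times n}$.

To draw the noise, choose a uniform $\chi\in\{-1,1\}^r$ and assign decreasing values in $[0,1]$ in the following order. First come the pairs with $a_{l,i}\ne\chi_l$, in increasing order of $l$. Next comes the class with sign $\prod_l\chi_l$, and then all remaining classes.

The class $(l,i_l)$ wins with probability $2^{-l}$, whatever the secret. With the remaining probability $2^{-r}$, the winner is the sign $h_a=\prod_la_{l,i_l}$. We have $\langle h_a,h_{a'}\rangle=\prod_l\frac1n\sum_ia_{l,i}a'_{l,i}$, so Lemma 11 applies with $\lambda=n^{-r/2}$.

If $p$ has accuracy $\epsilon$, then the sign of $p_+-p_-$ agrees with $h_a$ on at least three quarters of the instances. For a fixed $p$, Lemma 11(i) bounds the probability of this by $2\sqrt\lambda\le1/2$. Lemma 11(ii) completes the proof. $\square$
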